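# Higher-order convergence rates for variational regularization with nonsmooth operators and non-metric fitting functionals

Claude

*Autonomous unpublished manuscript*

We relax the variational inequalities used to prove convergence rates for Tikhonov-type regularization. The relaxed inequality requires no derivatives, convexity or linear structure. Combined with the classical benchmark inequality, it yields rates beyond the square-root barrier of that theory. Under the benchmark inequality, a descent condition and a convexity assumption on the fitting functional, it is also necessary for the corresponding error estimate for approximate minimizers. Under source conditions we obtain exponents up to 2/3 for nonlinear problems with Kullback–Leibler fitting and for an elliptic problem whose forward operator is not Gâteaux differentiable. In the one-dimensional elliptic problem, every number in (1/2, 5/9) occurs as the exact worst-case exponent for a-priori parameter choices.

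## 1 Introduction

A condition for convergence rates should apply to many models, and it should give the true rate when it applies. Variational inequalities do well in the first respect. In the second they fail for very regular solutions. This article proposes a modification that keeps their generality and reaches the higher rates.

We consider an ill-posed equation $F(x)=y^0$ and approximate a solution $x^\dagger$ by minimizing $S(F(x),z)+\alpha\Omega(x)$, where the data satisfy $S(y^0,z)\le\delta$. Flemming [4, Theorem 2.14], extending [12], showed that an inequality

$$E(x)\le\beta\big(\Omega(x)-\Omega(x^\dagger)\big)+\varphi\big(S_{y^0}(F(x))\big)\tag{1.1}$$

with concave $\varphi$ gives the rate $\mathcal O(\varphi(\delta))$ for the error measure $E$ (see also [10]). Here $S_{y^0}$ measures the distance to $y^0$. The operator may be nonsmooth and $S$ may be non-metric. For fitting functionals of quadratic type, however, $\varphi(t)$ cannot decay faster than $\sqrt t$, except in degenerate cases [7, 13]. Quadratic Tikhonov regularization is known to reach $\delta^{2/3}$.

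Higher rates are available for differentiable operators and norm fitting [17, 18], and through dual variational inequalities for linear operators [11, 21]. Kullback–Leibler fitting is treated in [16], for linear operators, exact data bounded above and away from zero, and noise bounded in norm. The converse results in [6, 9, 14, 15] also concern linear operators. A variational tool covering higher rates was conjectured in [7], and [6, Section 4] poses the problem of finding one that applies to nonlinear operators.

We replace $\Omega(x^\dagger)$ in (1.1) by the smallest penalty available *between* $y^0$ and $F(x)$. This gives a weaker condition which, like (1.1), contains neither $\alpha$ nor the observed data. Comparison with an element shifted away from $x^\dagger$ is an established device, see [17, 20] and [21, Lemma 2.4]. There the shift is determined by $\alpha$ and a source element. Here the admissible comparison elements are determined by $S$ and $F(x)$.

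Section 2 contains the rates theorem, which recovers the rate of [4] and goes beyond it, and two converse theorems under additional assumptions. In Section 3 the new inequality is verified for Kullback–Leibler fitting and for the equation $-\Delta y+\max\{y,0\}=x$. For the latter we prove matching lower bounds in one dimension, including an explicit example with exact exponent $10/19$. Section 4 lists open questions.

## 2 A general theory

We first introduce the relaxed inequality, then derive rates from it, and finally study its necessity.

### 2.1 Setting and assumptions

Let $X,Y,Z$ be sets, $F:D(F)\subseteq X\to Y$ and $S:Y\times Z\to[0,\infty]$. Let $\Omega:X\to(-\infty,\infty]$ be bounded below. Put $D:=\{x\in D(F):\Omega(x)<\infty\}$, fix $x^\dagger\in D$, and write $y^0:=F(x^\dagger)$ and $\Omega^\dagger:=\Omega(x^\dagger)$. We discard all $z$ with $S(y^0,z)=\infty$. The error measure $E:D\to[0,\infty]$ is arbitrary.

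As in [4], let $S_{y^0}:Y\to[0,\infty]$ satisfy

$$S_{y^0}(y)\le S(y,z)+S(y^0,z)\quad\text{for all }y\in Y,\ z\in Z.\tag{2.1}$$

We abbreviate $t(x):=S_{y^0}(F(x))$. Our noise level $\delta$ corresponds to $\psi(\delta)$ in [4].

For $\alpha>0$ and $x\in D$ set

$$T_\alpha^z(x):=S(F(x),z)+\alpha\Omega(x),\qquad q_\alpha^z(x):=\frac{S(y^0,z)+T_\alpha^z(x)-\inf_D T_\alpha^z}{\alpha}.$$

The quantity $q_\alpha^z$ combines data error and minimization error. A minimizer for data with $S(y^0,z)\le\delta$ is denoted by $x_\alpha^\delta$, and it satisfies $q_\alpha^z(x_\alpha^\delta)\le\delta/\alpha$. For the existence of minimizers see [4, Theorem 2.6]. The letters $c,C$ denote positive constants which may change from line to line.

### 2.2 Relaxed variational inequalities

A *mixture* $\pi$ is a probability measure on $D$ with finite support. If it has weights $p_j>0$ at the points $x_j$, we write

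$$\Omega(\pi):=\sum_jp_j\Omega(x_j),\qquad S(\pi,z):=\sum_jp_jS(F(x_j),z).$$

Elements of $D$ are regarded as one-point mixtures.

**Definition 2.1.** A mixture $\pi$ lies *between $y^0$ and $y$* if

$$S(\pi,z)\le S(y,z)+S(y^0,z)\quad\text{for all }z\in Z.$$

Let $\Omega_*(y)$ be the infimum of $\Omega(\pi)$ over these mixtures. Let $M\subseteq D$ be a set on which $t$ is finite, let $\beta>0$, and let $\varphi:[0,\infty)\to[0,\infty]$ be nondecreasing. The *relaxed variational inequality* holds on $M$ if

$$E(x)\le\beta\big(\Omega(x)-\Omega_*(F(x))\big)+\varphi(t(x))\quad\text{for all }x\in M.\tag{2.2}$$

Write $\Gamma(x):=\Omega(x)-\Omega_*(F(x))$. Both $x$ and $x^\dagger$ lie between $y^0$ and $F(x)$, so

$$\Gamma(x)\ge\max\{0,\Omega(x)-\Omega^\dagger\}.\tag{2.3}$$

In particular, (1.1) implies (2.2). In the examples we verify (2.2) with a single comparison element, by the following lemma.

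**Lemma 2.2.** *Let $x,\tilde x\in D$ and $\lambda\ge1$ satisfy*

$$S(F(\tilde x),z)\le S(F(x),z)+\lambda S(y^0,z)\quad\text{for all }z\in Z.\tag{2.4}$$

*Then $\Omega(x)-\Omega(\tilde x)\le\lambda\Gamma(x)$.*

*Proof.* The mixture with weight $1/\lambda$ at $\tilde x$ and the remaining weight at $x$ lies between $y^0$ and $F(x)$. □

**Example 2.3.** By *least squares fitting* we mean that $Y=Z$ is a Hilbert space, $S(y,z)=\frac12\|y-z\|^2$ and $S_{y^0}(y)=\frac14\|y-y^0\|^2$. Put $v=F(x)-y^0$ and $\tilde v=F(\tilde x)-y^0$. Minimization over $z$ shows that (2.4) is equivalent to

$$\|\tilde v\|^2+\tfrac1\lambda\|v-\tilde v\|^2\le\|v\|^2.\tag{2.5}$$

For $\lambda=1$ this says that $F(\tilde x)$ lies in the ball whose diameter is the segment from $y^0$ to $F(x)$.

### 2.3 Convergence rates

Define

$$\varrho(\alpha):=\max\Big\{0,\ \sup_{x\in M}\big(2\alpha(\Omega^\dagger-\Omega(x))-t(x)\big)\Big\}<\infty.$$

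This is a variant of the defect of the Tikhonov functional studied in [13]. The case of (1.1) in which $\varphi$ is a multiple of $\sqrt t$ is called the *benchmark inequality*. We write it as

$$E(x)\le\beta_0\big(\Omega(x)-\Omega^\dagger+K\sqrt{t(x)}\big)\quad\text{for all }x\in M,\tag{2.6}$$

with $\beta_0,K>0$.

**Theorem 2.4 (convergence rates).** *Let (2.2) hold on $M$. If $x\in M$ and $q:=q_\alpha^z(x)<\infty$, then*

$$E(x)\le\beta q+\varphi\big(4\alpha q+\varrho(\alpha)\big).\tag{2.7}$$

*If (2.6) holds as well, then all minimizers in $M$ satisfy*

$$E(x_\alpha^\delta)\le\beta\frac\delta\alpha+\varphi(4\delta+K^2\alpha^2).\tag{2.8}$$

*In that case, for $\varphi(t)=Ct^{\nu/2}$ with $\nu\ge1$, the choice $\alpha=\delta^{1/(\nu+1)}$ gives $E(x_\alpha^\delta)=\mathcal O(\delta^{\nu/(\nu+1)})$.*

*Proof.* If $\pi$ lies between $y^0$ and $F(x)$, then

$$\inf T_\alpha^z\le S(\pi,z)+\alpha\Omega(\pi)\le S(F(x),z)+S(y^0,z)+\alpha\Omega(\pi).$$

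Thus $\Omega(x)-\Omega(\pi)\le q$, and therefore

$$\Gamma(x)\le q_\alpha^z(x).\tag{2.9}$$

From $\inf T_\alpha^z\le T_\alpha^z(x^\dagger)$ we get $S(F(x),z)\le\alpha q+\alpha(\Omega^\dagger-\Omega(x))$. Moreover $S(y^0,z)\le\alpha q$. By (2.1),

$$t(x)\le2\alpha q+\alpha(\Omega^\dagger-\Omega(x)).\tag{2.10}$$

The last term is at most $\frac12(\varrho(\alpha)+t(x))$. Hence $t(x)\le4\alpha q+\varrho(\alpha)$, and (2.2) gives (2.7).

Since $E\ge0$, inequality (2.6) implies $\varrho(\alpha)\le\sup_{\tau\ge0}(2\alpha K\sqrt\tau-\tau)=K^2\alpha^2$. This proves (2.8). For the stated parameter choice and $\delta\le1$ we have $\delta\le\alpha^2$ and $\delta/\alpha=\alpha^\nu$. □

Inequality (2.10) holds on all of $D$. So if $M=\{t\le t_0\}$ with $t_0>0$, all minimizers belong to $M$ once $\alpha$ and $\delta$ are small.

**Remark 2.5.** The theorem contains the rate of [4, Theorem 2.14]. The hypotheses there are (1.1) and conditions which provide, for small $\delta$, a slope $m>0$ with

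$$\varphi(\tau)\le\varphi(\delta)+m(\tau-\delta)\quad\text{for all }\tau\ge0,$$

see [4, (2.11)]. In particular $m\delta\le\varphi(\delta)$. Take $\alpha=\beta/(2m)$, which is half the parameter used in [4]. Then (1.1) gives $\varrho(\alpha)\le\varphi(\delta)/m-\delta$. For minimizers in $M$, estimate (2.7) yields

$$E(x_\alpha^\delta)\le4m\delta+2\varphi(\delta)\le6\varphi(\delta).$$

### 2.4 Converse results

We turn to necessity in the regime where (1.1) has reached its limit.

**Assumption 2.6.**

(i) $M\subseteq\{t\le t_0\}$ for some $t_0\in(0,\infty)$, and (2.6) holds.

(ii) There is $C_0\ge1$ such that for each $r\in(0,2K\sqrt{t_0}]$ some $x_r\in D$ satisfies $\Omega(x_r)\le\Omega^\dagger-r$ and $S(F(x_r),z)\le C_0(r^2+S(y^0,z))$ for all $z$.

(iii) $Z$ is a convex subset of a Hausdorff topological vector space, and $S(F(x),z)$ is finite on $D\times Z$. For all $x\in M$ and all mixtures $\pi$, the function
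$$f_\pi(z):=S(F(x),z)+S(y^0,z)-S(\pi,z)$$
is convex and has compact sublevel sets.

The descent condition (ii) is what causes the square-root barrier. If $S(y^0,z)=0$ for some $z$, then $t(x_r)\le C_0r^2$. So (1.1) at $x_r$ forces $\varphi(C_0r^2)\ge\beta r$, whatever $E$ is. For least squares fitting, (ii) holds with small $t_0$ if, along some ray in $D$ from $x^\dagger$, the operator is Lipschitz and $\Omega$ has negative initial slope.

Item (iii) does not ask for convexity of $\Omega$ or linearity of $F$. For least squares fitting it always holds in the weak topology, since $f_\pi(z)-\frac12\|z\|^2$ is affine and continuous. Kullback–Leibler fitting is discussed in Subsection 3.1.

**Lemma 2.7.** *Under Assumption 2.6 (iii), every $x\in M$ with $t(x)>0$ satisfies $\Gamma(x)=\inf_{\alpha>0,\,z\in Z}q_\alpha^z(x)$.*

*Proof.* By (2.9), only "$\ge$" has to be shown. Write $\Omega_*=\Omega_*(F(x))$. The function $s(\pi):=\min_Zf_\pi$ is finite and concave, and $\Omega_*=\inf\{\Omega(\pi):s(\pi)\ge0\}$ is finite. By (2.1), the mixture with equal weights at $x$ and $x^\dagger$ has $s\ge t(x)/2>0$. This is Slater's condition. Hence there is a multiplier $m\ge0$ with

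$$\Omega(\pi)-m\,s(\pi)\ge\Omega_*\quad\text{for all mixtures }\pi.$$

If $m=0$, then for any $z$ we have $\limsup_{\alpha\to\infty}q_\alpha^z(x)\le\Omega(x)-\inf_D\Omega\le\Gamma(x)$.

If $m>0$, put $\alpha=1/m$ and $g_\pi:=f_\pi+\alpha(\Omega_*-\Omega(\pi))$. Then $g_\pi$ depends affinely on $\pi$, and $\min_Zg_\pi\le0$. Given $x_1,\dots,x_n\in D$ and $\eta>0$, some $z$ satisfies $g_{x_j}(z)<\eta$ for all $j$. Otherwise separation in $\mathbb R^n$, as in [3], would give a convex combination of the convex functions $g_{x_j}$ which is at least $\eta$ on $Z$.

Thus the compact sets $\{g_{\tilde x}\le\eta\}$, with $\tilde x\in D$ and $\eta>0$, have the finite intersection property. A common point $z$ satisfies

$$S(F(x),z)+S(y^0,z)+\alpha\Omega_*\le T_\alpha^z(\tilde x)\quad\text{for all }\tilde x\in D.$$

This means $q_\alpha^z(x)\le\Gamma(x)$. □

For a nondecreasing function $d:[0,\infty)\to[0,\infty]$, consider the following error estimate for approximate minimizers:

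$$E(x)\le\beta q_\alpha^z(x)+d(\alpha)\quad\text{for all }x\in M,\ \alpha>0,\ z\in Z.\tag{2.11}$$

Since $d$ may be infinite for large $\alpha$, estimates known only for small $\alpha$ are included.

**Theorem 2.8 (characterization).** *Let Assumption 2.6 hold. There are $\beta_1,R>0$, depending only on $\beta_0,K,C_0$, such that for all $\beta\ge\beta_1$ and all nondecreasing $d$:*

*(a) Inequality (2.2) with $\varphi(t)=d(\sqrt t)$ implies (2.11) with $d(R\,\cdot)$ in place of $d$.*

*(b) Estimate (2.11) implies (2.2) with $\varphi(t)=d(R\sqrt t)$.*

*Proof.* Put $K_1:=\sqrt{4+K^2}$, $R:=\max\{K_1,4C_0K\}$ and $\beta_1:=\beta_0\max\{C_0,1+KK_1\}$. Let $x\in M$ and $q=q_\alpha^z(x)<\infty$. The proof of Theorem 2.4 shows $t(x)\le4\alpha q+K^2\alpha^2$ and $\Omega(x)-\Omega^\dagger\le q$. So (2.6) alone gives

$$\sqrt{t(x)}\le K_1\max\{\alpha,q\},\qquad E(x)\le\beta_0(1+KK_1)\max\{\alpha,q\}.\tag{2.12}$$

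(a) If $q>\alpha$, use the second bound. If $q\le\alpha$, insert the first bound and (2.9) into (2.2).

(b) For $t(x)=0$ the claim follows from (2.6) and (2.3). For $t(x)>0$, by Lemma 2.7, it suffices to prove $E(x)\le\beta q+d(R\sqrt{t(x)})$ for all $\alpha$ and $z$. This follows from (2.11) if $\alpha\le R\sqrt{t(x)}$.

Otherwise take $r=2K\sqrt{t(x)}$, so that $\alpha\ge2C_0r$. From $\inf T_\alpha^z\le T_\alpha^z(x_r)$ and $S(y^0,z)\le\alpha q$ we obtain

$$C_0q\ge\Omega(x)-\Omega^\dagger+r-\frac{C_0r^2}\alpha\ge\Omega(x)-\Omega^\dagger+K\sqrt{t(x)}\ge\frac{E(x)}{\beta_0}.\qquad\square$$

For least squares fitting, an estimate for exact minimizers suffices if the problem is regular along rays from $x^\dagger$. Put

$$F_2(h):=F(x^\dagger+2h)-2F(x^\dagger+h)+F(x^\dagger),$$

and define $\Omega_2(h)$ in the same way.

**Theorem 2.9 (exact minimizers).** *Consider least squares fitting on a vector space $D=X$. Assume that minimizers exist and that (2.6) holds on $X$. Assume that, for all $h$, each of the numbers $\Omega_2(h)$, $E(x^\dagger+h)$, $E(x^\dagger+2h)$ is at most $c_1$ times any other, and that $\|F_2(h)\|\le L\,\Omega_2(h)$.*

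*There are $L_0,C>0$, depending only on $\beta_0,K,c_1$, with the following property. If $L\le L_0$, $\beta\ge1$, $d$ is nondecreasing, and*

$$E(x_\alpha^\delta)\le\beta\delta/\alpha+d(\alpha)$$

*for all $\alpha>0$, $\delta\ge0$ and all minimizers, then (2.11) holds on $X$ with $C\beta$ and $Cd$.*

*Proof.* Let $x=x^\dagger+2h$ and $q=q_\alpha^z(x)$. By (2.12) we may assume $q\le\alpha$. Put $z':=(y^0+z)/2$ and let $x'=x^\dagger+h'$ minimize $T_{\alpha/2}^{z'}$. Then $q_{\alpha/2}^{z'}(x')\le q/2$ and $E(x')\le\beta q+d(\alpha)$. Define

$$J(g):=\tfrac1\alpha T_\alpha^z(x^\dagger+g)-\Omega^\dagger,\qquad \hat J(g):=\tfrac2\alpha T_{\alpha/2}^{z'}(x^\dagger+g)-\Omega^\dagger.$$

With $a=F(x^\dagger+2g)-z$ and $\hat a=2(F(x^\dagger+g)-z')$ we have $a-\hat a=F_2(g)$ and

$$J(2g)-2\hat J(g)=\Omega_2(g)+\frac{\|a\|^2-\|\hat a\|^2}{2\alpha}.$$

For $g\in\{h,h'\}$, estimate (2.12) gives $\min\{\|a\|,\|\hat a\|\}\le C\alpha$ and $\Omega_2(g)\le C\alpha$. So for $L\le1$ the last fraction is at most $CL\,\Omega_2(g)$ in modulus. Choose $L_0\le1$ with $CL_0\le\frac12$. Since $J(2h)\le J(2h')+q$ and $\hat J(h')\le\hat J(h)$,

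$$\tfrac12\Omega_2(h)\le J(2h)-2\hat J(h)\le q+J(2h')-2\hat J(h')\le q+\tfrac32\Omega_2(h').$$

Hence $E(x)\le C(q+E(x'))$, which proves the assertion. □

For a squared Hilbert norm as penalty, the condition on $F$ reads $\|F_2(h)\|\le L\|h\|^2$. It holds if $F'$ is Lipschitz with constant $L$. It holds with $L=0$ if $F(x^\dagger+\cdot)-y^0$ is positively homogeneous, so differentiability is not needed.

## 3 Examples

We now verify (2.2) beyond the square-root barrier, first for a non-metric fitting functional and then for a nonsmooth operator. The third subsection contains the lower bounds.

### 3.1 Kullback–Leibler fitting

Let $(G,\mu)$ be a finite measure space, let $Y$ be the cone of nonnegative functions in $L^1(\mu)$, and let $y^0>0$ a.e. With the usual conventions at zero, set

$$S(y,z):=\int z\ln\frac zy+y-z\,\mathrm d\mu,\qquad Z:=\{z\in Y:S(y^0,z)<\infty\}.$$

We take the squared Hellinger distance $S_{y^0}(y):=\|\sqrt y-\sqrt{y^0}\|_2^2$ (cf. [5]). Then (2.1) holds because $S(y,z)+S(y^0,z)=S_{y^0}(y)+2S(\sqrt{yy^0},z)$.

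Assumption 2.6 (iii) holds if $\ln(F(x)/y^0)\in L^\infty$ for each $x\in D$. In that case $f_\pi$ differs by a constant from $S(e^gy^0,\cdot)$ for some $g\in L^\infty$. Its sublevel sets are convex, closed and uniformly integrable, hence weakly compact in $L^1$. The next result does not need this restriction.

**Proposition 3.1.** *Let $\nu\in(1,2]$, $0\ne w\in L^\infty$, and*

$$\Lambda(x):=\Omega(x)-\Omega^\dagger-\int w\,(F(x)-y^0)\,\mathrm d\mu.$$

*Assume $E\le\beta_0\Lambda$ on $D$. Let $(x_r)_{0\le r\le r_0}$ be a family in $D$ with $x_0=x^\dagger$, such that $y_r:=F(x_r)$ is continuous in $L^1$, $y_r\ge y^0/2$, and*

$$\Lambda(x_r)+\frac1r\int\frac{(y_r-y^0+rwy^0)^2}{y^0}\,\mathrm d\mu\le Cr^\nu\quad\text{for }0<r\le r_0.\tag{3.1}$$

*Then, on some set $\{t\le t_0\}$, inequality (2.6) holds and (2.2) holds with $\beta=2\beta_0$ and $\varphi(t)=Ct^{\nu/2}$. Consequently $E(x_\alpha^\delta)=\mathcal O(\delta^{\nu/(\nu+1)})$ for $\alpha=\delta^{1/(\nu+1)}$.*

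*Proof.* Fix $x$ and write $y=F(x)$, $t=t(x)$. The bound $\|y-y^0\|_1\le\sqrt t\,(2\|y^0\|_1^{1/2}+\sqrt t)$ gives (2.6). For $t=0$, inequality (2.2) follows from (2.3). So let $t>0$.

For small $r$ we have $k_r:=1+rw\in[\frac12,\frac32]$. Since $k_ry_r-y^0=k_r(y_r-y^0+rwy^0)-r^2w^2y^0$, condition (3.1) gives

$$\chi_r:=\int\frac{(k_ry_r-y^0)^2}{k_ry_r}\,\mathrm d\mu\le Cr^{\nu+1}.$$

In particular $\|\sqrt{k_ry_r}-\sqrt{y^0}\|_2\le\sqrt{\chi_r}=o(r)$, whereas $\|(\sqrt{k_r}-1)\sqrt{y^0}\|_2\ge cr$. By the triangle inequality, $t(x_r)\ge cr^2$ for small $r$.

Consider

$$s(r):=\int y-y_r+2y^0-2y^0\sqrt{y/y_r}\,\mathrm d\mu.$$

This function is continuous by dominated convergence, and $s(0)=t$. Put $a=\sqrt y-\sqrt{y^0}$, $e=\sqrt{y_r}-\sqrt{y^0}$ and $p=\sqrt{y^0/y_r}\le\sqrt2$. The integrand equals

$$a^2+2pae-(1+2p)e^2\le(1+p)(a^2-e^2).$$

Hence $s(r)\le3t-t(x_r)\le3t-cr^2$. If $t_0$ is small, $s$ therefore has a zero $r\in(0,C\sqrt t]$.

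Expanding the integrands verifies the identities

$$S(y_r,z)+s(r)+2S\big(y^0\sqrt{y/y_r},z\big)=S(y,z)+2S(y^0,z),$$

$$s(r)+r\int w(y-y_r)\,\mathrm d\mu+\chi_r=\int\Big(\sqrt{k_ry}-\frac{y^0}{\sqrt{k_ry_r}}\Big)^2\mathrm d\mu\ge0.$$

At the zero of $s$, the first identity gives (2.4) with $\tilde x=x_r$ and $\lambda=2$. Lemma 2.2 and the second identity then yield

$$\Lambda(x)=\Omega(x)-\Omega(x_r)+\Lambda(x_r)-\int w(y-y_r)\,\mathrm d\mu\le2\Gamma(x)+\Lambda(x_r)+\frac{\chi_r}r\le2\Gamma(x)+Ct^{\nu/2}.$$

The rate follows from Theorem 2.4. □

**Example 3.2.** Let $X$ be a Hilbert space, $\Omega(x)=\frac12\|x-x^*\|^2$ and $E(x)=\frac12\|x-x^\dagger\|^2$. Let $F$ be continuous into $L^1$ and let $x^\dagger$ be interior to $D$. Suppose that

$$\|F(x)/y^0-1-A(x-x^\dagger)\|_\infty\le L\|x-x^\dagger\|^2\quad\text{on }D$$

with a bounded linear operator $A:X\to L^\infty$. Regard $A$ as an operator into $H:=L^2(y^0\mu)$, and assume

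$$0\ne x^\dagger-x^*=A^*w,\qquad w\in L^\infty\cap\operatorname{ran}(AA^*)^{(\nu-1)/2},\qquad 2L\|wy^0\|_1<1.$$

Then $|\Lambda-E|\le2L\|wy^0\|_1E$. For $h_r:=-rA^*(AA^*+r)^{-1}w$, spectral calculus gives $\|h_r\|^2\le Cr^\nu$ and $\|Ah_r+rw\|_H^2\le Cr^{\nu+1}$. So Proposition 3.1 applies with $x_r=x^\dagger+h_r$.

For linear $F$ and $\nu=2$, this source condition is the one introduced in [16]. Here $F$ may be nonlinear, and the noise is bounded only through $S$.

### 3.2 A nonsmooth elliptic equation

Let $G\subset\mathbb R^n$ be a bounded Lipschitz domain and $X=Y=Z=L^2(G)$. Let $F(x)=y$ be the solution of

$$-\Delta y+y^+=x,\qquad y\in H_0^1(G),$$

where $y^+=\max\{y,0\}$. This is a standard example of an operator which is not Gâteaux differentiable [1, 2]. It is completely continuous and maps $L^2(G)$ bijectively onto $\mathcal D:=\{y\in H_0^1:\Delta y\in L^2\}$.

We use least squares fitting, $\Omega(x)=\frac12\|x-x^*\|^2$ and $E(x)=\frac12\|x-x^\dagger\|^2$. Both $E$ and $\delta$ are squared norms, so the exponents below are also those of the norm error in terms of the norm of the noise.

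We assume throughout that $\xi:=x^\dagger-x^*\in\mathcal D$ and $\xi,\Delta\xi\in L^\infty$. With $v=F(x)-y^0$, integration by parts gives

$$\Omega(x)-\Omega^\dagger=E(x)+\ell(v),\qquad\ell(v):=\int_G-v\Delta\xi+\xi\big((y^0+v)^+-(y^0)^+\big).\tag{3.2}$$

The functional $\ell$ is Lipschitz on $L^2$ and $\ell(0)=0$, so (2.6) holds on $X$.

With $\operatorname{sign}0=0$, define pointwise on $G$

$$b:=-\Delta\xi+\tfrac12(1+\operatorname{sign}y^0)\,\xi,\qquad k:=\tfrac12\xi\,\mathbf 1_{\{y^0=0\}},\qquad W(u):=\tfrac12u^2+bu+k|u|.$$

A pointwise minimizer of $W$ is given by $\bar u:=-(|b|-k)^+$ on $\{b\ge0\}$ and $\bar u:=(|b|-k)^+$ on $\{b<0\}$. Where $k\ge0$, strong convexity gives $W(u)-W(\bar u)\ge\frac12(u-\bar u)^2$. Where $k<0$, we have

$$W(u)-W(\bar u)=\tfrac12(|u|-|\bar u|)^2+2(bu)^+.\tag{3.3}$$

There $W$ has two wells of almost equal depth if $|b|$ is small.

**Theorem 3.3.** *Let $\bar u\ne0$, $\nu\in(1,2]$ and $\gamma\in(0,\infty]$. Assume that for all small $\rho>0$:*

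*(a) $|\{0<|y^0|<\rho\}|\le C\rho^{\nu-1}$.*

*(b) $|\{|b|<-\rho k\}|\le C\rho^\gamma$, where $\rho^\infty:=0$.*

*(c) There is $u_\rho\in\mathcal D$ with $\|u_\rho\|_\infty\le C$ and*

$$\int_G\big(W(u_\rho)-W(\bar u)\big)+\|u_\rho-\bar u\|^2+\rho\|\Delta u_\rho\|^2\le C\rho^{\nu-1}.$$

*Then there are $t_0,\lambda_0,C>0$ such that, for every $\lambda\ge\lambda_0$, inequality (2.2) holds on $\{t\le t_0\}$ with*

$$\beta=\lambda,\qquad\varphi(t)=C\big(t^{\nu/2}+\lambda^{-1-\gamma}\sqrt t\big).$$

*For $\alpha=\delta^{\theta/\nu}$ we have*

$$E(x_\alpha^\delta)=\mathcal O(\delta^\theta),\qquad\theta=\frac{\nu(1+\gamma)}{2\nu+(\nu+1)\gamma}>\frac12,$$

*where $\theta=\nu/(\nu+1)$ if $\gamma=\infty$.*

Level set conditions such as (a) and (b) are familiar from the regularization of bang-bang controls, see e.g. [19].

*Proof.* For $r>0$ put

$$W_r(u):=\tfrac12u^2-u\Delta\xi+\tfrac\xi r\big((y^0+ru)^+-(y^0)^+\big).$$

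Then $|W_r(u)-W(u)|\le\|\xi\|_\infty|u|$, and $W_r(u)=W(u)$ wherever $y^0=0$ or $r|u|\le|y^0|$. We claim that, for $\lambda\ge4$ and all $u\in\mathbb R$,

$$W_r(u)-W(\bar u)-\tfrac1\lambda(u-\bar u)^2\ge-C\,\mathbf 1_{\{0<|y^0|<Cr\}}-\tfrac C\lambda\mathbf 1_{\{|b|<-4k/\lambda\}}.\tag{3.4}$$

Where $y^0\ne0$, the left side is at least $\frac14(u-\bar u)^2-\|\xi\|_\infty|u|\mathbf 1_{\{r|u|>|y^0|\}}$. This expression is bounded below. It can be negative only if $|u|\le C$ and $|y^0|<r|u|$.

Where $y^0=0$, the left side is nonnegative if $k\ge0$ or $u\bar u\ge0$. So let $k<0$ and $u\bar u<0$. Then $(bu)^+=|b||u|$, $|\bar u|=|b|-k$, and

$$(u-\bar u)^2=(|u|-|\bar u|)^2+4|u||\bar u|\le2(|u|-|\bar u|)^2+8\bar u^2.$$

By (3.3), the left side of (3.4) is at least $-8\bar u^2/\lambda$. It is nonnegative if $|b|\ge-4k/\lambda$, because then $4|\bar u|/\lambda\le2|b|$. This proves (3.4).

Now let $v=F(x)-y^0$, with $\rho:=\|v\|=2\sqrt{t(x)}$ small. If $\rho=0$ then $x=x^\dagger$, so assume $\rho>0$. Choose $r>0$ with

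$$r^2\|u_\rho\|^2+\tfrac1\lambda\|v-ru_\rho\|^2=\rho^2.\tag{3.5}$$

For $\lambda\ge4$ such an $r$ exists and satisfies $\frac35\rho\le r\|u_\rho\|\le\rho$. Since $\|u_\rho\|\to\|\bar u\|>0$, we have $c\rho\le r\le C\rho$ uniformly in $\lambda$.

Put $\tilde x:=F^{-1}(y^0+ru_\rho)$. By (2.5) and Lemma 2.2, $\Omega(x)-\Omega(\tilde x)\le\lambda\Gamma(x)$. By (c),

$$E(\tilde x)\le r^2\big(\|\Delta u_\rho\|^2+\|u_\rho\|^2\big)\le C\rho^\nu.$$

With $u=v/r$, equation (3.5) gives

$$\begin{aligned}\frac{\ell(v)-\ell(ru_\rho)}r&=\int_G\big(W_r(u)-W_r(u_\rho)\big)-\frac{\|u-u_\rho\|^2}{2\lambda}\\&\ge\int_G\Big(W_r(u)-W(\bar u)-\frac{(u-\bar u)^2}\lambda\Big)-\int_G\Big(W_r(u_\rho)-W(\bar u)+\frac{(u_\rho-\bar u)^2}\lambda\Big).\end{aligned}$$

For large $\lambda$ this is at least $-C(\rho^{\nu-1}+\lambda^{-1-\gamma})$. Here we use (3.4), (a) and (b) for the first integral, and (a) and (c) for the second. By (3.2),

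$$E(x)=\Omega(x)-\Omega(\tilde x)+E(\tilde x)+\ell(ru_\rho)-\ell(v)\le\lambda\Gamma(x)+C(\rho^\nu+\lambda^{-1-\gamma}\rho).$$

This is the asserted inequality. For $\delta\le\alpha^2$ and small $\alpha$, estimate (2.8) now reads

$$E(x_\alpha^\delta)\le\lambda\frac\delta\alpha+C\big(\alpha^\nu+\lambda^{-1-\gamma}\alpha\big).\tag{3.6}$$

With $\lambda=\lambda_0\alpha^{-(\nu-1)/(1+\gamma)}$ and $\alpha=\delta^{\theta/\nu}$, all terms are $\mathcal O(\alpha^\nu)$. □

The function $\bar u$ may have jumps even if $\xi$ is smooth. The next lemma, with $\varepsilon=\rho^{1/4}$, shows that (c) holds with $\nu=5/4$ whenever $\bar u\in BV(G)$. Here we use that $W$ is Lipschitz on bounded sets.

**Lemma 3.4.** *Let $|f|\le B$ on $G$, and let the extension of $f$ by zero have total variation $V<\infty$. For $\varepsilon\in(0,1]$ there is $f_\varepsilon\in C_c^\infty(G)$ with $|f_\varepsilon|\le B$ and*

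$$\|f_\varepsilon-f\|_1+\varepsilon^4\|\Delta f_\varepsilon\|_2^2\le C(1+V)\varepsilon,$$

*where $C$ depends only on $G$ and $B$.*

*Proof.* Let $g$ equal $f$ at the points of $G$ with distance more than $2\varepsilon$ from $\partial G$, and zero elsewhere. Then $\|g-f\|_1\le C\varepsilon$, and $\|g(\cdot-h)-g\|_1\le C(1+V)\varepsilon$ for $|h|\le\varepsilon$. Put $f_\varepsilon=\phi_\varepsilon*g$ with a standard mollifier. This gives the $L^1$ bound. From

$$\Delta f_\varepsilon=\int\Delta\phi_\varepsilon(h)\,\big(g(\cdot-h)-g\big)\,\mathrm dh$$

we get $\|\Delta f_\varepsilon\|_1\le C(1+V)\varepsilon^{-1}$ and $\|\Delta f_\varepsilon\|_\infty\le C\varepsilon^{-2}$. The product of these bounds $\|\Delta f_\varepsilon\|_2^2$. □

**Example 3.5.** Let $G=(0,\pi)$ and $x^\dagger=0$. The operator $F$ is positively homogeneous and nonlinear, so it is not Gâteaux differentiable at $x^\dagger$. For $x^*=\sin$ we have $b=-\frac32\sin$, $k=-\frac12\sin$ and $\bar u=2\sin\in\mathcal D$. Theorem 3.3 applies with $\nu=2$ and $\gamma=\infty$, and the rate is $\delta^{2/3}$.

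Nonsmoothness can also be combined with non-metric fitting. Take the operator $1+F$ on $\{x:1+F(x)\ge0\}$, Kullback–Leibler fitting, $x^*=-\sin$ and $w=\sin$. Then $\Lambda(x)=E(x)+\int F(x)^+\sin\ge E(x)$. Proposition 3.1 applies with $x_r=-r\sin$ and $\nu=2$, and again gives $\delta^{2/3}$.

### 3.3 Lower bounds

For $\nu=5/4$ and finite $\gamma$, the exponent in Theorem 3.3 is

$$\theta=\frac{5+5\gamma}{10+9\gamma}.\tag{3.7}$$

We show that it cannot be improved. The proof counts transitions between the two wells of $W$, as in the theory of second-order phase transition models [8].

**Theorem 3.6.** *In the setting of Subsection 3.2, let $G$ be an interval, $x^\dagger=0$, $b$ continuous and $\bar u\in BV(G)$. Let $s_0\in G$ satisfy $\xi(s_0)<0$. Assume that $b$ takes both signs in every neighborhood of $s_0$, and that $|b(s)|\le C|s-s_0|^{1/\gamma}$ with $\gamma\in(0,\infty)$.*

*Then there is $c>0$ with the following property. For all small $\delta$ and every $\alpha>0$, there are data with $S(y^0,z)\le\delta$ for which every minimizer satisfies $E(x_\alpha^\delta)\ge c\delta^\theta$, with $\theta$ from (3.7).*

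*Proof.* Fix a compact interval $U\subset G$ with $s_0$ in its interior, on which $k\le-\kappa<0$. In Steps 1–4, $\alpha\le\alpha_0$ is small and $\varepsilon:=\alpha^{1/4}$.

*Step 1: rescaling.* Write $z=\alpha\eta$ and $F(x)=\alpha u$. Let $W^\eta$ and $\bar u^\eta$ be defined like $W$ and $\bar u$, with $\tilde b:=b-\eta$ in place of $b$. By (3.2), up to a constant,

$$\frac{T_\alpha^z(x)}{\alpha^2}=\int_GW^\eta(u)+\frac{E(x)}\alpha,\qquad E(x)=\frac{\alpha^2}2\|-u''+u^+\|^2\ge\frac{\alpha^2}2\|u''\|^2.\tag{3.8}$$

The inequality holds because $-\int u''u^+\ge0$.

We use two kinds of data. For exact data, $\eta=0$ and we put $N=1$. For noisy data, let $\sigma\le\sigma_0\le\min\{1,\kappa/8\}$, with $\sigma_0$ so small that $I:=[s_0,s_0+\sigma^\gamma]\subset U$. Divide $I$ into $N$ equal cells. Choose $\eta$ supported in $I$ such that $\tilde b=\pm\sigma$ on the cells, with alternating signs. Since $|b|\le C\sigma$ on $I$,

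$$S(y^0,z)\le C_2\alpha^2\sigma^{2+\gamma}.\tag{3.9}$$

In both cases $|\bar u^\eta|\le B$ with a fixed $B$, $|\bar u^\eta|\ge\kappa$ on $U$, and the variation of $\bar u^\eta$ is at most $CN$. Let $x$ be a minimizer and put $P:=W^\eta(u)-W^\eta(\bar u^\eta)\ge0$. Comparing in (3.8) with the approximation of $\bar u^\eta$ from Lemma 3.4, we find

$$\int_GP\le C_1N\varepsilon.\tag{3.10}$$

By (3.3), we have $P\ge\kappa^2/8$ at points of $U$ where $|u|\le\kappa/2$ or $|u|\ge B+\kappa/2$. Together with the term $2(\tilde bu)^+$ in (3.3), this also gives

$$P\ge\kappa\sigma\quad\text{at points of }U\text{ where }|\tilde b|\ge\sigma\text{ and }\tilde bu\ge0.\tag{3.11}$$

*Step 2: the cost of zeros.* Put $R_1:=2048BC_1/\kappa^3$. Suppose that $u$ has at least $N/8$ zeros $s_j$ for which the intervals $I_j=(s_j,s_j+R_1\varepsilon)$ are disjoint and contained in $U$. We show that

$$E(x)\ge cN\alpha^{5/4}.\tag{3.12}$$

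Call $I_j$ *flat* if $(R_1\varepsilon)^{3/2}\|u''\|_{L^2(I_j)}\le\kappa/4$. On a flat interval, Taylor's formula gives $|u(s_j+\tau)-p\tau|\le\kappa/4$ with $p=u'(s_j)$. If $|p|R_1\varepsilon\le4B$, then $|u|\le\kappa/2$ for $\tau\le R_1\varepsilon\kappa/(16B)$. Otherwise $|u|\ge B+\kappa/2$ on the second half of $I_j$. In both cases

$$\int_{I_j}P\ge\frac{R_1\varepsilon\kappa^3}{128B}=16C_1\varepsilon.$$

By (3.10), at most $N/16$ intervals are flat. So at least $N/16$ are not, and $\|u''\|^2\ge cN\varepsilon^{-3}$. Now (3.8) gives (3.12).

*Step 3: exact data.* The interior of $U$ contains two fixed compact intervals on which $b\ge c$ and $b\le-c$, respectively. For small $\alpha$, estimates (3.10) and (3.11) show that $bu<0$ somewhere on each of them. So $u$ has a zero between these points, and Step 2 gives

$$E(x)\ge c\alpha^{5/4}.\tag{3.13}$$

*Step 4: noisy data.* For each $\sigma\le\sigma_0$ we find data satisfying (3.9) such that

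$$E(x)\ge c\alpha\sigma^{1+\gamma}.\tag{3.14}$$

Put $c_2:=\min\{\kappa/(8C_1),1/R_1\}$. If $c_2\sigma^{1+\gamma}/\varepsilon<4$, exact data suffice by (3.13). Otherwise let $N$ be the largest multiple of four not exceeding $c_2\sigma^{1+\gamma}/\varepsilon$. The cells then have length at least $R_1\varepsilon$.

Call a cell *bad* if $\tilde bu\ge0$ throughout it. By (3.11), a bad cell contributes at least $\kappa\sigma^{1+\gamma}/N\ge8C_1\varepsilon$ to (3.10). So there are at most $N/8$ bad cells. Among the $N/4$ blocks of four consecutive cells, at least $N/8$ contain no bad cell. In each such block $u$ has a zero within the first two cells. Step 2 applies and gives (3.14).

*Step 5: all values of $\alpha$.* For $\delta^{4\theta/5}\le\alpha\le\alpha_0$, the claim follows from (3.13).

For $\delta^\theta\le\alpha\le\delta^{4\theta/5}$, take $\sigma=\min\{\sigma_0,(\delta/(C_2\alpha^2))^{1/(2+\gamma)}\}$. Then $S(y^0,z)\le\delta$ by (3.9), and (3.14) gives

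$$E(x)\ge c\min\Big\{\alpha,\ \delta^{\frac{1+\gamma}{2+\gamma}}\alpha^{-\frac\gamma{2+\gamma}}\Big\}\ge c\delta^\theta.$$

For $\alpha\ge\alpha_0$, take $z=0$. By (3.13), $x^\dagger$ does not minimize $T_{\alpha_0}^0$. Hence

$$\Omega(x)\le\tfrac1\alpha\min T_\alpha^0\le\tfrac1{\alpha_0}\min T_{\alpha_0}^0<\Omega^\dagger,$$

and continuity of $\Omega$ gives $E(x)\ge c$.

For $\alpha\le\delta^\theta$, take $z=\sqrt{2\delta}\,e$. Here $e$ is a normalized Dirichlet eigenfunction whose eigenvalue $\omega$ is comparable to $\delta^{-1/4}$. Then $E(F^{-1}(z))\le C\sqrt\delta$. Comparison with $F^{-1}(z)$ and (3.2) show that $v=F(x)$ satisfies

$$\|v-z\|^2\le C\alpha\big(\sqrt\delta+\|v-z\|\big).$$

Since $\theta>1/2$, we get $\|v-z\|=o(\sqrt\delta)$ uniformly in $\alpha$. So $\langle v,e\rangle\ge\sqrt\delta$ for small $\delta$, and

$$E(x)\ge\tfrac12\|v''\|^2\ge\tfrac12\omega^2\delta\ge c\sqrt\delta\ge c\delta^\theta.\qquad\square$$

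**Corollary 3.7.** *For the one-dimensional problem with $x^\dagger=0$, every $\theta\in(\frac12,\frac59)$ is, for a suitable $x^*$, the exact worst-case exponent of the best a-priori parameter choice. For $G=(0,\pi)$ and $x^*=\sin^2$, this exponent is $10/19$.*

*Proof.* Given $\gamma\in(0,\infty)$, take $G=(-2,1)$ and $b(s)=\operatorname{sign}(s)|s|^{1/\gamma}$. Let $\xi\in H_0^1$ solve $-\xi''+\xi/2=b$, and put $x^*=-\xi$. Then $\xi(0)=\int gb$ with the positive Green's function $g$. With $a=2^{-1/2}$ and $0<s<1$,

$$\frac{g(-s)}{g(0)}=\frac{\sinh(a(2-s))}{\sinh2a}\ge\frac{\sinh(a(1-s))}{\sinh a}=\frac{g(s)}{g(0)}.$$

Hence $\xi(0)<0$. Since $b$ is monotone and $k$ is Lipschitz, $\bar u\in BV(G)$. So Theorem 3.3 with $\nu=5/4$ and Theorem 3.6 both apply with this $\gamma$. The exponent (3.7) runs through $(\frac12,\frac59)$ as $\gamma$ runs through $(0,\infty)$.

For $x^*=\sin^2$ we have $\xi<0$ in $(0,\pi)$ and $b(s)=(9\cos2s-1)/4$. The zeros of $b$ are simple, so both theorems apply with $\gamma=1$. □

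In these examples the error for exact data has order exactly $\alpha^{5/4}$, by (3.6) and (3.13). The customary splitting $E\le C(\delta/\alpha+\alpha^{5/4})$ would give the exponent $5/9$, so it is false here. The family of inequalities (2.2) with varying $\beta$ gives the correct exponent.

## 4 Conclusions and open questions

The square-root barrier of (1.1) comes from comparing every $x$ with the same element $x^\dagger$. Comparison with elements between $y^0$ and $F(x)$ removes it without adding structure to the setting of [4]. Under Assumption 2.6 the resulting inequality characterizes the error estimates for approximate minimizers. In the examples of Corollary 3.7 it gives the exact rates.

All parameter choices in this article are a-priori. We have not constructed an a-posteriori rule attaining the higher rates, and Theorem 3.6 makes no assertion about such rules. Since the customary error splitting can fail, balancing principles based on it would have to be modified.

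The converse for exact minimizers is proved only for least squares fitting, and the lower bounds only in one dimension. The relation between (2.2) and the dual inequalities of [11, 21] for Banach data spaces also remains to be worked out.
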